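# Which Flatness Generalizes? Adaptive Random Weight Perturbation and a Schatten Threshold for Pruned Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight perturbation is popular because flat minima are expected to generalize. Random weight perturbation (RWP) reduces the trace of the Hessian $H$, and full-batch sharpness-aware minimization (SAM) reduces its top eigenvalue. Yet a two-layer ReLU network with biases can minimize both by memorizing its data. We show that adaptive RWP (ARWP), which shrinks the noise where past gradients were large, reduces a different kind of sharpness, and that this kind controls test error.

First, in a small-step, small-radius limit near a smooth manifold of minimizers, ARWP follows a gradient flow. The potential is a damped form of $\sum_k H_{kk}^{1/2}$ for the element-wise rule with label noise, and of $\operatorname{tr}H^{1/3}$ for a full-matrix variant with exact gradients.

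Second, we consider interpolating two-layer ReLU networks of any width and weight norm, with $n$ samples in dimension $d$. We prove that $\operatorname{tr}H^p$ controls the truncated squared test error after post-processing if and only if $p<1$. Some post-processing is unavoidable. For $1/2\le p<1$ and every distribution, selecting neurons and refitting the output layer gives error $\tilde O(\operatorname{tr}H^p\,(d/n)^{1-p}+d/n)$, which is tight up to logarithms. For inputs with log-concave marginals, deleting the rarely active neurons suffices, at a slower polynomial rate.

Consequently, on spherical data labeled by a teacher network, the flattest networks for ARWP generalize after pruning, while sufficiently wide flattest networks for RWP and SAM memorize. We do not prove that training reaches the flattest networks.

## 1 Introduction

Over-parameterized networks can fit a training set in many ways, and only some of these fits predict well. A common principle is to prefer flat minima (Hochreiter & Schmidhuber, 1997). SAM implements it with adversarial weight perturbation, at two gradients per step (Foret et al., 2021). RWP implements it with Gaussian noise, at one gradient per step (Bisla et al., 2022).

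Li et al. (2024) asked whether the cheaper method can be made to generalize as well as SAM. One of their proposals, ARWP, divides the noise variance by the root of a running sum of squared gradients. It thus perturbs least where the gradient is large, which is where SAM perturbs most. ARWP improved on RWP in their experiments. Their theory concerns smoothness and convergence, and leaves open which minima ARWP prefers and why these should be better.

The second question meets a known obstacle. With biases, a two-layer ReLU network can give each training point a private neuron, and such a network can be the flattest interpolator in the sense of the trace (Wen, Li & Ma, 2023). Reducing the usual sharpness more effectively therefore cannot guarantee generalization.

In this paper, we address the two questions together. A memorizing network has about $n$ Hessian eigenvalues of size $1/n$, so its Schatten sharpness $\operatorname{tr}H^p$ is of order $n^{1-p}$. This is bounded for $p\ge1$, a range that contains RWP and SAM, and it diverges for $p<1$. We show that the feedback in ARWP moves the exponent below one. We then show that an exponent below one rules out this memorizer and yields a generalization bound for all interpolating two-layer networks, with no control of the weights.

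Our contributions are as follows:

- We derive the limiting dynamics of ARWP near a smooth manifold of minimizers. We identify its regularizer under label noise, and for a full-matrix variant under exact gradients (Theorem 1).
- For two-layer ReLU networks, we bound the test error after neuron selection and refitting in terms of $\operatorname{tr}H^p$, for every $p<1$ and every distribution. The rate is tight up to logarithms for $1/2\le p<1$, and no such bound exists for $p\ge1$ (Theorems 2 and 3).
- For inputs with log-concave marginals, we show that label-free pruning suffices. On the sphere, this separates the flattest networks of ARWP from those of RWP and SAM (Theorems 4 and 5).

## 2 Related Work

**Flat Minima and Generalization.** A small Hessian trace implies generalization in low-rank recovery (Ding et al., 2024) and in two-layer ReLU networks without biases (Wu & Su, 2023; Wen, Li & Ma, 2023). The last paper shows that this fails with biases, and we use its memorizing construction in Theorem 5. For the top eigenvalue, Liang et al. (2025) obtain rates $n^{-\Theta(1/d)}$ on the ball and attribute the curse of dimensionality to rarely active neurons.

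Bounds based on an effective dimension of the Hessian (Yang et al., 2022) or of the hidden features (Suzuki et al., 2020) also involve weight norms. To our knowledge, ours are the first bounds for networks with biases that depend on the network only through its Hessian spectrum and have a dimension-free exponent.

**Sharpness-aware Minimization (SAM).** Under an eigengap condition, full-batch SAM reduces $\lambda_{\max}(H)$ along the manifold of minimizers. With batch size one it reduces $\operatorname{tr}H$ (Wen, Ma & Li, 2023). Tahmasebi et al. (2024) design objectives for other spectral measures, including the determinant.

**Random Weight Perturbation (RWP).** Isotropic noise penalizes $\operatorname{tr}H$ (Orvieto et al., 2023; Ahn et al., 2024). Our limit theorem follows the manifold viewpoint of Li, Wang & Arora (2022). Its closest precedent is Li, Wen & Lyu (2025), who show that Adam with label noise reduces $\sum_kH_{kk}^{1/2}$. Our label-noise case is the analogue for adaptive noise. Our exact-gradient case differs, because the noise itself generates the gradients that determine its covariance.

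## 3 Preliminary

Let $f_i(w)=f(x_i;w)$ with $w\in\mathbb R^D$, and let
$$L(w)=\frac1{2n}\sum_{i=1}^n(f_i(w)-y_i)^2 .$$
Where $L=0$, the Hessian is $H=\frac1n\sum_i\nabla f_i\nabla f_i^\top$. Scalar functions act on symmetric matrices through their eigenvalues. We write $\nabla^3L(w)[\Sigma]$ for the gradient of $w\mapsto\operatorname{tr}(\Sigma\nabla^2L(w))$ with $\Sigma$ fixed.

**ARWP.** Fix a damping $\delta>0$ and an exponent $q\in[0,1)$, and put $\psi(v)=(\delta+v)^{-q}$. Let $\Pi$ be one of three orthogonal projections on symmetric matrices:

- the *element-wise* projection keeps the diagonal;
- the *filter-wise* projection keeps the diagonal and averages it within each neuron;
- the *full-matrix* projection is the identity.

Starting from $V_0=0$, the algorithm draws $\epsilon_t\sim\mathcal N(0,\sigma^2\psi(V_t))$, computes one gradient $g_t$ at $w_t+\epsilon_t$, and sets
$$w_{t+1}=w_t-\gamma g_t,\qquad V_{t+1}=(1-\mu)V_t+\mu\,\Pi(g_tg_t^\top)/\rho^2 .\tag{1}$$
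We consider two settings.

- **(E) Exact gradients.** Here $g_t=\nabla L(w_t+\epsilon_t)$ and $\rho=\sigma$.
- **(N) Label noise.** Here $g_t$ is the gradient on $b$ independently and uniformly drawn examples, each label being shifted by a fresh random sign times $\nu>0$. Both $b$ and $\nu$ are fixed, and $\rho=\nu/\sqrt b$.

The choice $q=0$ is RWP. With $q=1/2$ and element-wise $\Pi$, (1) is the element-wise rule of Li et al. (2024), with their $\beta=1-\mu$, their $\eta=\mu/(\delta\rho^2)$, and $\sigma$ rescaled. Their implementation also scales the noise by filter norms, which we do not analyze. The full-matrix rule is our variant and stores a $D\times D$ matrix.

**Assumption 1 (Manifold of minimizers).** The $f_i$ are smooth on an open set $U$. The set $\Gamma=\{w\in U:L(w)=0\}$ is a smooth embedded manifold whose tangent space at $z$ is $\ker H(z)$. On all of $\mathbb R^D$, the $f_i$ and the gradients used by the algorithm are measurable and grow at most polynomially.

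**Networks.** In Section 5, $x\in\mathbb R^d$ and
$$f(x;w)=\sum_{j=1}^m a_jh_j(x),\qquad h_j(x)=(u_j^\top x+b_j)_+ ,$$
with all parameters trainable. Neuron $j$ *fires* on $x$ if $h_j(x)>0$. An *interpolator* is a network with $L=0$ in which no pre-activation vanishes on a training input, so that $H$ exists. Assumption 1 holds near any interpolator at which the $\nabla f_i$ are linearly independent.

The examples are i.i.d. from a distribution $P$. The test error of a predictor $g$ is
$$\mathcal E(g)=\mathbb E\min\{1,(g(x)-y)^2\}.$$
For labels $\pm1$, it bounds the classification error. We write $\mathcal E_n$, $\mathbb E_n$, $P_n$ and $\|\cdot\|_n$ for the empirical error, mean, measure and $L^2$ norm. We put
$$\omega=\frac{d\log n}{n},$$
and assume $n\ge3$ and $\omega\le1$.

**Assumption 2 (Log-concave marginals).** For every $u\ne0$, the variable $u^\top x$ has a log-concave density.

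This covers nondegenerate Gaussians, uniform distributions on convex bodies, and spheres with $d\ge3$. It is not needed for Theorem 2.

## 4 Adaptive Weight Perturbation v.s. RWP and SAM

Table 1 previews the comparison. We begin with the regularizer of ARWP. Let $P_z$ be the orthogonal projection onto $\ker H(z)$.

| Method | Gradients per step | Regularizer | $p$ | Flattest networks |
|---|---|---|---|---|
| Full-batch SAM | 2 | $\lambda_{\max}(H)$ | $\infty$ | memorize |
| RWP | 1 | $\operatorname{tr}H$ | $1$ | memorize |
| Element-wise ARWP, (N) | 1 | $\sum_kH_{kk}^{1/2}$ | $1/2$ | generalize after pruning |
| Full-matrix ARWP, (E) | 1 | $\operatorname{tr}H^{1/3}$ | $1/3$ | generalize after pruning |

*Table 1: The ARWP rows take $q=1/2$ and $\delta\to0$. The last column refers to the setting of Theorem 5.*

**Theorem 1 (Implicit bias of ARWP).** *Let Assumption 1 hold, and fix $\delta$, $q$, $\Pi$ and $w_0\in\Gamma$. For $z\in\Gamma$ and $H=H(z)$, the equation*
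$$V=\Pi(H\psi(V)H)\ \text{ in setting (E)},\qquad V=\Pi(H)\ \text{ in setting (N)}$$
*has a unique positive semidefinite solution $V^*(z)$. Suppose that the solution of*
$$\dot z=-\tfrac12P_z\nabla^3L(z)[\psi(V^*(z))],\qquad z(0)=w_0,\tag{2}$$
*exists in $\Gamma$ on $[0,T]$. If $\sigma$, $\mu$, $\gamma/\mu$ and $\gamma\rho^2/\sigma^2$ tend to zero, then*
$$\max_{t\le T/(\gamma\sigma^2)}\|w_t-z(\gamma\sigma^2t)\|\to0\quad\text{in probability.}$$
*Moreover, (2) is the gradient flow on $\Gamma$ of $R/2$, where $R=\operatorname{tr}\varphi(\Pi H)$ and $\varphi(0)=0$, in two cases:*

1. *Setting (N) with any of the three projections. Here $\varphi'=\psi$, and we put $p=1-q$.*
2. *Setting (E) with the full-matrix projection. Here $\varphi'(\lambda)$ is the positive solution $\chi$ of $\chi=\psi(\lambda^2\chi)$, and we put $p=(1-q)/(1+q)$.*

*In both cases $\varphi$ is concave and increasing, $\varphi(\lambda)\le\lambda^p/p$, and $\varphi(\lambda)\to\lambda^p/p$ as $\delta\to0$. If $\delta\le n^{-2}$, then $\varphi(\lambda)\ge\lambda^p/2$ for $\lambda\ge1/n$.*

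The proof is in Appendix A. Three remarks are in order.

(1) The exponent $1/3$ comes from the feedback loop. Noise of variance $\chi$ in a direction of curvature $\lambda$ produces squared gradients $\lambda^2\chi$. The undamped rule $\chi=(\lambda^2\chi)^{-1/2}$ then gives $\chi=\lambda^{-2/3}$.

(2) In both cases, every $q>0$ gives $p<1$.

(3) In setting (E) with an element-wise or filter-wise projection, the limit (2) holds, but we claim no potential for it.

## 5 Generalization from Concave Sharpness

For $0<p<1$, call $\phi:[0,\infty)\to[0,\infty)$ *$p$-admissible* if it is concave and nondecreasing, $\phi(0)=0$, and $\phi(\lambda)\ge\lambda^p$ for $\lambda\ge1/n$. We measure sharpness by
$$S=\operatorname{tr}\phi(H).$$
The basic example is $S=\operatorname{tr}H^p$. Another is $\phi=2\varphi$ from Theorem 1, with $q>0$ and $\delta\le n^{-2}$. In that case
$$S\le 2R,\tag{3}$$
because $\Pi H$ is an average of orthogonal conjugates of $H$ and $\operatorname{tr}\varphi$ is concave. In the same way $\operatorname{tr}H^{1/2}\le\sum_kH_{kk}^{1/2}$, so our bounds also apply to the regularizer of Adam. In this section and its proofs, $c$, $C$ and $C_0$ are absolute constants.

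### 5.1 Rarely Active Neurons Are Sharp

The following lemma is where the threshold $p=1$ enters.

**Lemma 1 (Cost of rare neurons).** *Let $\phi$ be concave and nondecreasing with $\phi(0)=0$, and let $S=\operatorname{tr}\phi(H)$ at an interpolator. Let $\tau>0$ and $\Omega\subseteq\{1,\dots,n\}$. Let $N$ be a set of neurons, each firing on at most $\tau n$ of the inputs indexed by $\Omega$. Put*
$$M_i=\sum_{j\in N}\big(a_j^2\mathbf 1[h_j(x_i)>0]+h_j(x_i)^2\big).$$
*Then, for every $M>0$ with $\phi(\tau M)>0$,*
$$\frac1n\sum_{i\in\Omega}\min\{1,M_i/M\}\le\frac{\tau S}{\phi(\tau M)}.\tag{4}$$

See Appendix B for the proof. The output of the neurons in $N$ at $x_i$ has absolute value at most $M_i/2$. For $\phi(\lambda)=\lambda^p$, deleting all neurons that fire on at most $\tau n$ inputs therefore costs at most $S\tau^{1-p}$ in training error.

### 5.2 A Tight Bound for Every Distribution

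Some post-processing is necessary in any bound based on the Hessian spectrum. Neurons that are silent on the sample change neither the loss nor the nonzero spectrum. On a sphere, they can spoil the prediction outside any given neighborhood of the sample.

Given $f$, let $f^{\rm fit}$ minimize
$$\mathcal E_n(g)+\omega\cdot(\text{number of neurons of }g)$$
over networks $g$ with arbitrary output weights and with hidden neurons taken from $f$.

**Theorem 2 (Generalization after refitting).** *Let $P$ be any distribution and let $\phi$ be $p$-admissible. With probability at least $1-1/n$, every interpolator of every width satisfies*
$$\mathcal E(f^{\rm fit})\le C\omega+C\log n\cdot\begin{cases}S\,\omega^{1-p},&1/2\le p<1,\\ (S+S^{1/(2p)})\,\omega^{1/2},&0<p<1/2.\end{cases}$$

**Theorem 3 (Lower bound).** *Let $0<p\le1$, $2\le d\le n$ and $32(d/n)^p\le S\le32(n/d)^{1-p}$. There is a distribution on which every predictor $g$ has*
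$$\mathcal E(g)\ge \tfrac1{64}\,S\,(d/n)^{1-p},$$
*although with probability at least $1/2$ some interpolator has $\operatorname{tr}H^p\le S$.*

The proofs are in Appendices C and D. We make three remarks.

(1) For $1/2\le p<1$, the bounds match in $S$, $d$ and $n$ up to logarithms. We do not know the optimal rate for $p<1/2$.

(2) Taking $p=1$ and $S=32$ gives interpolators of bounded trace, for every $n$, on distributions where all predictors have error at least $1/2$. A bounded trace bounds $\lambda_{\max}(H)$ and $\operatorname{tr}H^r$ for every $r\ge1$. None of these measures can therefore give a vanishing bound, whatever the post-processing.

(3) The restriction to two layers is necessary. For distinct inputs on a sphere, let $h_i$ fire only on $x_i$ among the training inputs, with value $1$. The three-layer network $(1-2\sum_{i:y_i=0}h_i)_+$ fits any labels in $\{0,1\}$. Only its output weight and second-layer bias have nonzero derivatives, and its Hessian has at most one nonzero eigenvalue, which is at most $2$.

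### 5.3 Pruning and the Flattest Networks

Refitting uses the labels. Under Assumption 2 it can be avoided. Let $f^\tau$ be $f$ with every neuron that fires on at most $\tau n$ training inputs deleted, and all other weights unchanged.

**Theorem 4 (Generalization after pruning).** *Let Assumption 2 hold, let $\phi$ be $p$-admissible with $0<p<1$, and put $\tau=\omega^{1/(3-2p)}$. With probability at least $1-1/n$, every interpolator of every width satisfies*
$$\mathcal E(f^\tau)\le C(1+S^{1/p})\,\omega^{\frac{1-p}{3-2p}}.$$

We can now compare the networks that the methods in Table 1 prefer.

**Theorem 5 (Separation).** *Let $x$ be uniform on the sphere of radius $\sqrt d$, with $d\ge3$. Let $y=f(x;w_*)$ for a teacher with $m_*$ neurons, all having $(u_j,b_j)\neq0$. Consider interpolators of a fixed width $m\ge\max\{n,m_*\}$. With probability at least $1-1/n$, the following hold.*

*(a) Let $R$ and $p$ be as in either case of Theorem 1, with $q>0$ and $\delta\le n^{-2}$. Put*
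$$S_*=p^{-1}(d+2)\,m_*^{1-p}\|w_*\|^{2p}.$$
*Some interpolator has $R\le S_*$. Every such interpolator, and hence every minimizer of $R$, satisfies*
$$\mathcal E(f^\tau)\le C\big(1+(2S_*)^{1/p}\big)\,\omega^{\frac{1-p}{3-2p}}\qquad\text{for }\tau=\omega^{1/(3-2p)}.$$

*(b) Suppose the training labels are neither all positive nor all negative. For $1\le r<\infty$, every neuron of every minimizer of $\operatorname{tr}H^r$ fires on at most $d$ training inputs. Hence $f^\tau\equiv0$ for $\tau\ge d/n$.*

*(c) For $\tau\ge C_0\omega$, every minimizer of $\lambda_{\max}(H)$ satisfies $\mathbb E|f^\tau(x)|\le C\sqrt d\,\max_i|y_i|/(\tau n)$.*

*(d) For every $\varepsilon>0$, there is a common minimizer of the measures in (b) and (c) whose neurons all vanish outside a set of probability $\varepsilon$. No pruning or refitting of it has error below $\mathcal E(0)-\varepsilon$.*

The proofs are in Appendices E and F. For fixed $q$, the pruned flattest networks of ARWP reach error $\varepsilon$ from $\operatorname{poly}(d,m_*,\|w_*\|,1/\varepsilon)$ samples. For the regularizers of RWP and SAM, no sample size gives such a guarantee with $\varepsilon<\mathcal E(0)$.

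## 6 Conclusion

For two-layer ReLU networks, Schatten sharpness controls test error after post-processing exactly when its exponent is below one. Isotropic noise has exponent one, and shrinking the noise where gradients are large lowers the exponent at no extra gradient cost in the two cases we analyzed.

The main remaining question concerns optimization. Theorem 1 is asymptotic and does not follow a trajectory across a change of activation pattern. The regularizer is also nonconvex. Our bounds hold at any interpolator, including one found by training, but we have not shown that ARWP finds one with a small regularizer.

## A Proof of Theorem 1

In this appendix, constants may depend on everything except $\sigma,\mu,\gamma$ and $t$. Matrices carry the Frobenius inner product.

**Step 1: the covariance equation is stable.** Let $\mathcal A$ be the range of $\Pi$. It contains $\psi(V)$ whenever it contains $V\succeq0$. Define
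$$F_z(V)=\mathcal H_z\psi(V)+C_z-V,$$
where $\mathcal H_zX=\Pi(HXH)$ and $C_z=0$ in setting (E), while $\mathcal H_z=0$ and $C_z=\Pi H$ in setting (N). The operator $\mathcal H_z$ is self-adjoint and positive semidefinite on $\mathcal A$.

Let $\Lambda>0$ be a Lipschitz constant of $\psi$ on $[0,\infty)$, and put
$$\langle X,Y\rangle_z=\langle X,(\mathcal H_z+\Lambda^{-1})^{-1}Y\rangle .$$
Take positive semidefinite $V,V'\in\mathcal A$ with eigenpairs $(v_k,e_k)$ and $(v'_l,e'_l)$. Set $X=V-V'$ and $Y=\psi(V)-\psi(V')$. Since $\psi$ is nonincreasing,
$$\langle X,Y\rangle=\sum_{k,l}\langle e_k,e_l'\rangle^2(v_k-v_l')(\psi(v_k)-\psi(v_l'))\le-\|Y\|^2/\Lambda .$$
In particular $\|Y\|\le\Lambda\|X\|$. Using $\|Y\|_z\le\sqrt\Lambda\|Y\|$, we obtain
$$\begin{aligned}\langle X,F_z(V)-F_z(V')\rangle_z&=\langle X,Y\rangle-\Lambda^{-1}\langle X,Y\rangle_z-\|X\|_z^2\\&\le-\|Y\|^2/\Lambda+\|X\|_z\|Y\|/\sqrt\Lambda-\|X\|_z^2\le-\tfrac34\|X\|_z^2.\end{aligned}\tag{5}$$

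The map $V\mapsto F_z(V)+V$ is continuous and bounded, and it preserves the positive semidefinite cone of $\mathcal A$. Brouwer's theorem gives a zero $V^*(z)$ of $F_z$, and (5) makes it unique. On compact subsets of $\Gamma$ we have $F_z(V^*(z'))=O(\|z-z'\|)$, so (5) also shows that $V^*$ is Lipschitz there.

**Step 2: local estimates.** Choose $c_0>0$ so small that the closed $2c_0$-neighborhood $W$ of $z([0,T])$ lies in $U$, and the nearest-point projection $\pi$ onto $\Gamma$ is smooth near $W$. Write $r=\|w-\pi(w)\|$. By Assumption 1, after shrinking $c_0$, on $W$ we have
$$L\asymp\|\nabla L\|^2\asymp r^2,\qquad \partial\pi(w)=P_{\pi(w)}+O(r),\qquad\partial\pi(w)\nabla L(w)=O(r^2).$$
Let $\tilde L\ge0$ and $\tilde\pi$ be smooth, compactly supported functions that agree with $L$ and $\pi$ near $W$.

Let $\theta$ be the first $t$ with $\|w_t-z(\gamma\sigma^2t)\|>c_0$. We only consider $t\le t_1=\lfloor T/(\gamma\sigma^2)\rfloor$. Put $z_t=\tilde\pi(w_t)$, $r_t=\|w_t-z_t\|$ and $u_t=r_t/\rho$, and let $\mathbb E_t$ denote conditional expectation given the past. For $t<\theta$, Taylor expansion gives
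$$\mathbb E_tg_t=\nabla L(w_t)+\tfrac{\sigma^2}2\nabla^3L(w_t)[\psi(V_t)]+O(\sigma^3),\qquad\mathbb E_t\|g_t\|^k\le C_k(r_t+\rho)^k,\tag{6}$$
$$\mathbb E_t\Pi(g_tg_t^\top)/\rho^2-V_t=F_{z_t}(V_t)+B_t,\qquad\|B_t\|\le C(\sigma+u_t+u_t^2).\tag{7}$$
Perturbations larger than a fixed constant contribute less than any power of $\sigma$, by Gaussian tails, polynomial growth and $\psi\le\delta^{-q}$.

For (7) in setting (E), note that $g_t-H(z_t)\epsilon_t$ has conditional $L^2$ norm $O(r_t+\sigma^2)$. In setting (N), $g_t$ is within $O(r_t+\sigma)$ in $L^2$ of the label-noise term evaluated at $z_t$, whose second moment is $\rho^2H(z_t)$.

**Step 3: the iterates stay near $\Gamma$.** Put $\kappa=\sigma^4+\gamma\rho^2=o(\sigma^2)$. For $t<\theta$ and $L=L(w_t)$, we have $0\le\tilde L(w_{t+1})\le L+\Delta$, where
$$\Delta=-\gamma\langle\nabla L(w_t),g_t\rangle+C\gamma^2\|g_t\|^2.$$
By (6), for small $\gamma$,
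$$\mathbb E_t\Delta\le-c\gamma L+C\gamma\kappa,\qquad\mathbb E_t\Delta^2\le C(\gamma^2L^2+\gamma\kappa L+\gamma^2\kappa^2).$$
Hence $\mathbb E_t\tilde L(w_{t+1})^2\le(1-c\gamma)L^2+C\gamma\kappa^2$. Induction from $L(w_0)=0$ gives
$$\mathbb E[r_t^4;\,t<\theta]\le C\kappa^2=o(\sigma^4).\tag{8}$$

The process $\tilde L(w_{t\wedge\theta})^2+C\gamma\kappa^2(t_1-t\wedge\theta)$ is a nonnegative supermartingale whose initial value tends to zero. Therefore $\max_{t\le\theta\wedge t_1}\tilde L(w_t)\to0$ in probability. Also,
$$\sum_{t<t_1}\gamma^2\,\mathbb E[\|g_t\|^2;\,t<\theta]\le C\gamma\rho^2/\sigma^2\to0.\tag{9}$$
So with probability tending to one, all steps are small and $w_{\theta\wedge t_1}\in W$. It follows that $\max_{t\le\theta\wedge t_1}r_t\to0$ in probability.

**Step 4: the covariance tracks its equilibrium.** Put
$$e_t=\|V_t-V^*(z_t)\|_{z_t},\qquad\tilde e_t=\|V_{t+1}-V^*(z_t)\|_{z_t}.$$
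Expand the square and use (5)–(7). For $t<\theta$ and small $\mu$,
$$\mathbb E_t\tilde e_t^2\le(1-\mu)e_t^2+C\mu\|B_t\|^2+C\mu^2(1+u_t^4).$$
Both $V^*$ and the norm are Lipschitz in $z$. So on $\{t+1<\theta\}$,
$$e_{t+1}\le\tilde e_t+C\gamma\|g_t\|(1+\tilde e_t).$$
By (6), the last term has conditional second moment at most $C\gamma^2(1+e_t^2+u_t^4)$. Apply $(x+y)^2\le(1+\mu/4)x^2+(1+4/\mu)y^2$ and use $\gamma/\mu\to0$:
$$\mathbb E_t[e_{t+1}^2;\,t+1<\theta]\le(1-\mu/2)e_t^2+C\mu\big(\|B_t\|^2+(\mu+\gamma^2/\mu^2)(1+u_t^4)\big).$$
By (7) and (8), it follows that $\mathbb E[e_t^2;\,t<\theta]\le Ce^{-\mu t/2}+o(1)$ uniformly in $t$. Since $\gamma\sigma^2/\mu\to0$,
$$\gamma\sigma^2\sum_{t<t_1}\mathbb E[e_t;\,t<\theta]\to0.\tag{10}$$

**Step 5: motion along $\Gamma$.** Let $v(z)$ be the right side of (2). It is Lipschitz on $\pi(W)$. For $t<\theta$, Taylor expansion of $\tilde\pi$ and (6) give
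$$\begin{aligned}z_{t+1}-z_t={}&\gamma\sigma^2v(z_t)-\gamma\,\partial\pi(w_t)(g_t-\mathbb E_tg_t)\\&+O\big(\gamma r_t^2+\gamma\sigma^2(r_t+\sigma+e_t)+\gamma^2\|g_t\|^2\big).\end{aligned}$$
The stopped martingale sum tends to zero uniformly, by (9) and Doob's inequality. The sum of the remainders tends to zero in mean, by (8)–(10). Gronwall's inequality gives $\max_{t\le\theta\wedge t_1}\|z_t-z(\gamma\sigma^2t)\|\to0$ in probability. With Step 3, this shows that $\theta>t_1$ with probability tending to one, and proves the limit.

**Step 6: the potential.** In both cases $\psi(V^*)=\varphi'(\Pi H)$. This is immediate in case 1. In case 2, $V^*=H^2\varphi'(H)$ solves the covariance equation. Since $\varphi'(\Pi H)\in\mathcal A$, differentiation along $\Gamma$ gives $dR=\operatorname{tr}(\psi(V^*)\,dH)$. This identifies (2) as the stated gradient flow.

In case 1, $\varphi'(\lambda)=(\delta+\lambda)^{p-1}$. In case 2, the right side of $\chi=(\delta+\lambda^2\chi)^{-q}$ is nonincreasing in $\chi$ and in $\lambda$, so the solution is unique, continuous and nonincreasing in $\lambda$. Dropping $\delta$ gives $\chi\le\lambda^{p-1}$. Substituting this back gives
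$$(\delta+\lambda^{1+p})^{-q}\le\varphi'(\lambda)\le\lambda^{p-1},\qquad q(1+p)=1-p.$$
In both cases, integration gives the upper bound and the limit as $\delta\to0$. If $\delta\le n^{-2}$ and $\lambda\ge1/n$, then $\varphi(\lambda)\ge\lambda\varphi'(\lambda)\ge\lambda^p/2$. ∎

## B Proof of Lemma 1

The nonzero eigenvalues of $H$ are those of the Gram matrix $K_{ik}=\langle\nabla f_i,\nabla f_k\rangle/n$. Define $n\times m$ matrices
$$A_{ij}=a_j\mathbf 1[h_j(x_i)>0]/\sqrt n,\qquad B_{ij}=h_j(x_i)/\sqrt n.$$
They collect the derivatives with respect to the biases and the output weights, so
$$K\succeq AA^\top+BB^\top.\tag{11}$$

Remove from $\Omega$ the indices with $M_i=0$. Let $G$ be the restriction of $\sum_{j\in N}(A_jA_j^\top+B_jB_j^\top)$ to $\Omega\times\Omega$, where $A_j$ and $B_j$ are columns. Then $G_{ii}=M_i/n$. By (11) and eigenvalue interlacing, $\operatorname{tr}\phi(G)\le S$.

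A vector $v$ with at most $\tau n$ nonzero entries satisfies $vv^\top\preceq\tau n\operatorname{diag}(v_i^2)$, by Cauchy–Schwarz. Hence
$$G\preceq Q:=\operatorname{diag}(\tau M_i).$$
Write $G=\sum_k\lambda_ke_ke_k^\top$ with orthonormal $e_k$, and put $c_{ik}=\lambda_ke_k(i)^2/Q_{ii}$. Then
$$\sum_kc_{ik}=\frac1{\tau n},\qquad\sum_ic_{ik}Q_{ii}=\lambda_k,\qquad\sum_ic_{ik}=\lambda_ke_k^\top Q^{-1}e_k\le1.$$
The last inequality holds because $\lambda_ke_ke_k^\top\preceq Q$. Concavity and $\phi(0)=0$ give $\phi(\lambda_k)\ge\sum_ic_{ik}\phi(Q_{ii})$. Summing over $k$,
$$S\ge\frac1{\tau n}\sum_{i\in\Omega}\phi(\tau M_i).$$
Finally, $\phi(\tau M_i)\ge\phi(\tau M)\min\{1,M_i/M\}$, which gives (4). ∎

## C Proof of Theorem 2

We first record a standard uniform convergence bound.

**Lemma 2.** *With probability at least $1-1/n$, both statements hold.*

1. *For every $k\ge1$ and every network $g$ with at most $k$ neurons, $\mathcal E(g)\le2\mathcal E_n(g)+Ck\omega$.*
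2. *For every set $Z=\{x:u^\top x+b>0\}$, we have $P(Z)\le2P_n(Z)+C\omega$ and $P_n(Z)\le2P(Z)+C\omega$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets induces at most $\mathsf S$ patterns on any $2n$ points. Then each of
$$\sup_Z\frac{P(Z)-P_n(Z)}{\sqrt{P(Z)}}\quad\text{and}\quad\sup_Z\frac{P_n(Z)-P(Z)}{\sqrt{P_n(Z)}}$$
exceeds $\varepsilon$ with probability at most $4\mathsf Se^{-n\varepsilon^2/4}$. Outside these events, $P\le2P_n+\varepsilon^2$ and $P_n\le2P+\varepsilon^2$ on the class. Halfspaces have $\mathsf S\le(2n+1)^{d+1}$, which gives statement 2.

For statement 1, consider the sets $\{(x,y):|g(x)-y|>s\}$. On $2n$ points, $k$ neurons have at most $(2n+1)^{k(d+1)}$ firing patterns. Given the pattern, the $4n$ numbers $\pm(g(x_i)-y_i)-s$ are affine in the $k(d+1)+1$ variables $(a_ju_j,a_jb_j,s)$. Thus $\log\mathsf S\le Ckd\log n$. Take $\varepsilon^2=Ck\omega$ and a union bound over $k$. Then integrate, using $\min\{1,r^2\}=\int_0^12s\,\mathbf 1[|r|>s]\,ds$. ∎

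We work on this event from now on. Suppose first that $p\ge1/2$, and put $E=S\omega^{1-p}$. For a set $N$ of neurons, write $f_N=\sum_{j\in N}a_jh_j$.

**Step 1: extracting a part with small output weights.** Choose the integer $J\ge0$ with $2^J\omega\in[1,2)$. Then $J\le C\log n$. Put $\tau_\ell=2^{J-\ell}\omega$.

We construct sets $\Omega_\ell$ of examples and $N_\ell$ of neurons such that each neuron of $N_\ell$ fires on at most $\tau_\ell n$ examples of $\Omega_\ell$. Start with all examples and all neurons.

For $\ell<J$, apply Lemma 1 to $(\Omega_\ell,N_\ell,\tau_\ell)$ with $M=\tau_\ell/\omega$. Since $\tau_\ell M\ge\omega\ge1/n$ and $1-2p\le0$,
$$\frac1n\sum_{i\in\Omega_\ell}\min\{1,M_i/M\}\le S\tau_\ell^{1-2p}\omega^p\le E.\tag{12}$$
Let $\Omega_{\ell+1}=\{i\in\Omega_\ell:M_i\le M\}$. This removes at most $En$ examples.

Let $G_\ell$ consist of the neurons of $N_\ell$ that fire on more than $\tau_{\ell+1}n$ examples of $\Omega_{\ell+1}$. Setting $N_{\ell+1}=N_\ell\setminus G_\ell$ preserves the required property. By (12),
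$$\frac{\tau_\ell}2\sum_{j\in G_\ell}a_j^2\le\frac1n\sum_{i\in\Omega_{\ell+1}}M_i\le ME,\qquad\text{so}\qquad\omega\sum_{j\in G_\ell}a_j^2\le2E.$$

Put $G=\bigcup_{\ell<J}G_\ell$, so that $f=f_G+f_{N_J}$. Apply Lemma 1 once more, to $(\Omega_J,N_J,\omega)$ with $M=1$, and count each removed example as a full error. This gives
$$\omega\|a_G\|^2\le2JE,\qquad\mathcal E_n(f_G)\le(J+1)E.\tag{13}$$

**Step 2: selecting few neurons.** We use determinantal sampling, as in column subset selection (Dereziński et al., 2020). Let $B_I$ denote the columns of $B$ indexed by $I$, and put $v=B_Ga_G$ and $Y=B_GB_G^\top/\omega$. Draw $I\subseteq G$ with probability proportional to $\det(B_I^\top B_I/\omega)$.

The expansion in principal minors reads
$$\det(\mathrm{Id}+sY)=\sum_{I\subseteq G}s^{|I|}\det(B_I^\top B_I/\omega).$$
Differentiating its logarithm at $s=1$ and using (11),
$$\mathbb E|I|=\operatorname{tr}Y(\mathrm{Id}+Y)^{-1}\le\sum_k\min\{1,\lambda_k(H)/\omega\}\le\frac S{\phi(\omega)}\le\frac E\omega.$$
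Appending the column $v$ to $B_G/\sqrt\omega$ in the same expansion gives
$$\det(\mathrm{Id}+Y+vv^\top)-\det(\mathrm{Id}+Y)=\sum_{I\subseteq G}\det(B_I^\top B_I/\omega)\operatorname{dist}(v,\operatorname{span}B_I)^2.$$
By the matrix determinant lemma,
$$\mathbb E\operatorname{dist}(v,\operatorname{span}B_I)^2=v^\top(\mathrm{Id}+Y)^{-1}v\le\omega\|a_G\|^2.$$
Hence some network $g$ on some set $I$ of neurons satisfies
$$\|g-f_G\|_n^2+\omega|I|\le(2J+1)E.$$

**Step 3: conclusion.** We have $\mathcal E_n(g)\le2\mathcal E_n(f_G)+2\|g-f_G\|_n^2$. With (13), this gives $\mathcal E_n(g)+\omega|I|\le(6J+4)E$. The network $f^{\rm fit}$ satisfies the same bound by definition, and Lemma 2 proves the case $p\ge1/2$.

For any $p$-admissible $\phi$, concavity gives $\phi(\lambda)\ge n^{1-p}\lambda$ on $[0,1/n]$. Splitting the eigenvalues of $H$ at $1/n$, we get
$$n^{1-p}\sum_{\lambda_k<1/n}\lambda_k\le S,\qquad\sum_{\lambda_k\ge1/n}\lambda_k^r\le S^{r/p}\quad(r\ge p).\tag{14}$$
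For $p<1/2$, apply the case already proved to the $\frac12$-admissible function $\min\{\sqrt\lambda,\sqrt n\,\lambda\}$. By (14), its trace is at most $S+S^{1/(2p)}$. ∎

## D Proof of Theorem 3

Put $\beta=S(d/n)^{1-p}/32\in[d/n,1]$ and $k=\lfloor d/2\rfloor\ge d/3$. Let
$$x=\varepsilon(s,s^2,\dots,s^d),$$
where $s$ is uniform on $[0,1]$ and $\varepsilon^2d=k^{-1/p}$. Independently, let $y$ equal $1$ or $-1$ with probability $\beta/2$ each, and $0$ otherwise. Every real number is at distance at least one from $1$ or from $-1$, so every predictor has error at least $\beta/2$.

By Markov's inequality, with probability at least $1/2$ there are at most $2\beta n$ nonzero labels. Divide these examples into at most $2\beta n/k+2\le8\beta n/d$ groups, each having a common label and size at most $k$.

Give group $I$ one neuron, with its label as output weight and with pre-activation
$$1-\Lambda\prod_{i\in I}(s-s_i)^2.$$
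This is affine in $x$ and equals $1$ on $I$. The $s_i$ are almost surely distinct, so for large $\Lambda$ it is negative on all other examples. The resulting network is an interpolator.

Its Gram matrix is block diagonal, with entries $(2+x_i^\top x_l)/n$ in each nonzero block. Since $\|x_i\|^2\le k^{-1/p}\le1$, a block has top eigenvalue at most $3k/n$, and its other eigenvalues are at most $k^{1-1/p}/n$. Each block therefore contributes at most $4(k/n)^p$ to $\operatorname{tr}H^p$. In total, $\operatorname{tr}H^p\le32\beta(n/d)^{1-p}=S$. ∎

## E Proof of Theorem 4

**Lemma 3.** *Under Assumption 2 and on the event of Lemma 2, every neuron $h$ that fires on more than $C_0\omega n$ training inputs satisfies*
$$\mathbb Eh^2\le C\,\mathbb E_nh^2,\qquad\mathbb Eh\le C\,\mathbb E_nh.$$

*Proof.* Let $\alpha=P(h>0)$. Lemma 2 gives $\alpha\ge(C_0-C)\omega/2$. Conditionally on $h>0$, the variable $h$ is log-concave or constant. Its conditional fourth moment is therefore at most an absolute constant times the square of its conditional second moment (Borell, 1974).

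Put $\vartheta^2=\mathbb Eh^2/(2\alpha)$. The Paley–Zygmund inequality gives $P(h>\vartheta)\ge c\alpha$. The set $\{h>\vartheta\}$ is a halfspace, so for large $C_0$ Lemma 2 gives $P_n(h>\vartheta)\ge c\alpha/4$. Hence
$$\mathbb E_nh^2\ge\frac c8\,\mathbb Eh^2,\qquad\mathbb E_nh\ge\frac c{4\sqrt2}\sqrt{\alpha\,\mathbb Eh^2}\ge\frac c{4\sqrt2}\,\mathbb Eh.\qquad∎$$

Put $\zeta=\omega^{(1-p)/(3-2p)}$, so that $\zeta=\tau^{1-p}=\sqrt{\omega/\tau}$. If $\tau<C_0\omega$, then $\zeta>C_0^{-1/2}$ and the theorem follows from $\mathcal E\le1$. So assume $\tau\ge C_0\omega$.

Lemma 1 with $M=1$, applied to the deleted neurons, gives $\mathcal E_n(f^\tau)\le S\zeta$. Summing over the retained neurons and using (11),
$$\Xi:=\sum_j|a_j|\,\|h_j\|_n\le\frac1{2\sqrt\tau}\sum_j\big(\tau a_j^2+\|h_j\|_n^2\big)\le\frac{\operatorname{tr}H}{2\sqrt\tau}.$$

If $\Xi=0$, then $f^\tau=0$ and Lemma 2 finishes the proof. Otherwise we use Maurey's sampling argument (Pisier, 1981). Draw $k$ retained neurons independently, with probabilities $|a_j|\|h_j\|_n/\Xi$. Let $g$ be the average of the corresponding functions $\Xi\operatorname{sign}(a_j)h_j/\|h_j\|_n$. Its mean is $f^\tau$. By Lemma 3, some realization satisfies
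$$\|g-f^\tau\|_n^2+\|g-f^\tau\|_{L^2(P)}^2\le C\Xi^2/k.$$
Pass from $f^\tau$ to $g$, apply Lemma 2, and pass back:
$$\mathcal E(f^\tau)\le C\big(\mathcal E_n(f^\tau)+\Xi^2/k+k\omega\big).$$
With $k=\lceil\Xi/\sqrt\omega\rceil$, this is at most $C(S\zeta+\zeta\operatorname{tr}H+\omega)$. Finally, $\operatorname{tr}H\le S+S^{1/p}$ by (14), while $S\le1+S^{1/p}$ and $\omega\le\zeta$. ∎

## F Proof of Theorem 5

We work on the event of Lemma 2. Almost surely, the inputs are distinct, no $d+1$ of them lie in a hyperplane, and none lies on a kink of the teacher.

**Part (a).** Pad the teacher with neurons that never fire. The resulting interpolator has
$$\operatorname{rank}\Pi H\le m_*(d+2),\qquad\operatorname{tr}\Pi H\le(d+1)\|w_*\|^2.$$
The bound $\varphi(\lambda)\le\lambda^p/p$ and Hölder's inequality give $R\le S_*$. For any interpolator with $R\le S_*$, apply (3) and Theorem 4.

**Part (d).** Put $\varrho=\sqrt{d+1}$. Every interpolator satisfies
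$$nK_{ii}=\sum_{j:h_j(x_i)>0}\big(\varrho^2a_j^2+h_j(x_i)^2\big)\ge2\varrho\sum_j|a_j|h_j(x_i)\ge2\varrho|y_i|.\tag{15}$$
Following Wen, Li & Ma (2023), give each example with $y_i\ne0$ the neuron
$$a_i=\operatorname{sign}(y_i)\sqrt{|y_i|/\varrho},\qquad h_i(x)=\varrho|a_i|\big(1-\Lambda(d-x_i^\top x)\big)_+ ,$$
and let the remaining neurons never fire. For large $\Lambda$, this is an interpolator with $K=\operatorname{diag}(2\varrho|y_i|/n)$.

Every positive semidefinite $K$ satisfies $\operatorname{tr}K^r\ge\sum_iK_{ii}^r$ for $r\ge1$, and $\lambda_{\max}(K)\ge\max_iK_{ii}$. By (15), the network above minimizes all these measures. The total probability of the caps on which its neurons fire tends to zero as $\Lambda\to\infty$. Outside these caps, every network built from its neurons predicts zero.

**Part (b).** By the previous part, a minimizer of $\operatorname{tr}H^r$ attains equality in (15) for every $i$. So whenever neuron $j$ fires on $x_i$,
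$$h_j(x_i)=\varrho|a_j|\qquad\text{and}\qquad a_jy_i>0.$$
If $u_j\ne0$, the inputs on which it fires lie in one hyperplane, so there are at most $d$ of them. If $u_j=0$ and the neuron fires at all, it fires on every input. All labels would then have the sign of $a_j$, contrary to the assumption.

**Part (c).** Let $\tau_j$ be the fraction of training inputs on which neuron $j$ fires. Test (11) on the unit vector $\mathbf 1/\sqrt n$. At a minimizer of $\lambda_{\max}$,
$$\frac{2\varrho\max_i|y_i|}n=\lambda_{\max}(H)\ge\sum_j\big(a_j^2\tau_j^2+(\mathbb E_nh_j)^2\big)\ge2\tau\sum_{j:\tau_j>\tau}|a_j|\,\mathbb E_nh_j.$$
By Lemma 3, the last sum is at least $\mathbb E|f^\tau(x)|/C$. ∎
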